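# A LAZY RELU NETWORK BEATS ITS FROZEN TANGENT KERNEL BY NEARLY A FACTOR OF THE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines what the motion of the Neural Tangent Kernel (NTK) does to the loss of a wide shallow ReLU network on the unit circle. The network has width $m$, and all its parameters follow gradient flow on the population loss from a Gaussian initialization. For every $C^2$ target and every $\delta>0$, we prove that up to time $m^{2-\delta}$ the loss equals that of the infinite-width dynamics up to a factor $1+o(1)$. At late times it is $\frac14(\pi/2t)^{3/2}$, whatever the width and the target. If the kernel is frozen at initialization, the loss is larger by the factor $1+Bt/m$, where $B$ is an explicit quadratic form in the initial residual. The network therefore reaches loss $m^{-3+O(\delta)}$, while for generic targets no function in its initial tangent space gets below order $m^{-2}$. This separation occurs inside the lazy regime: each parameter moves by $m^{-1/2}$ up to logarithms, and the spectral strength of each frequency up to $m^{1-\delta}$ is unchanged to leading order. Training translates the kinks of the network, which preserves their local statistics. The frozen kernel replaces each translation by a jump, and the jumps come to dominate its loss.

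## 1 INTRODUCTION

A wide network in NTK parameterization is usually approximated in two steps. It is first replaced by its linearization at initialization, which amounts to freezing its tangent kernel. The frozen kernel is then replaced by its infinite-width limit (Jacot et al., 2018; Lee et al., 2019; Chizat et al., 2019). On the circle the limit is diagonal in the Fourier basis and learns frequency $k$ in time of order $k^2$, which is the standard account of spectral bias (Basri et al., 2019). The order of the two steps suggests that the frozen kernel is the more faithful model of a finite network.

The experiments of Anonymous (2026) do not fit this picture. For a shallow ReLU network on the circle, they find that the frozen loss depends markedly on the width, while the losses of the trained networks lie close together. At small width the trained network is better. They tentatively attribute this to growth of the kernel on low frequencies, and leave open both the cause and a theory of the evolving kernel on the time scale of the slow modes.

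We give such a theory for their model at large width. The main difficulty appears after time $m$. The network is then learning wavelengths shorter than the distance its kinks have travelled, so it can no longer be expanded around initialization. We expand around the current position of each kink instead. This description stays accurate almost until the wavelength reaches the spacing between kinks.

**Contributions.**

- **Both learning curves, with sharp constants (Section 4.1).** Up to time $m^{2-\delta}$ the network follows the infinite-width loss. Its linearization exceeds that loss by the factor $1+Bt/m$.
- **A polynomial separation within lazy training (Section 4.2).** For generic targets, the network beats every function in its initial tangent space by a factor $m^{1-O(\delta)}$.
- **The cause of the gap (Section 5).** The evolving, frozen and limiting kernels have the same spectral strengths to leading order. The gap comes from discontinuities created by linearization.

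## 2 RELATED WORK

**Validity of the linearization.** Lee et al. (2019) and Chizat et al. (2019) bound the distance between a network and its linearization. For general smooth models, Boix-Adserà & Littwin (2023) give tight conditions, which correspond here to times $t\ll\sqrt m$. Bowman & Montúfar (2022) compare a network with the limiting dynamics in $L^2$, at widths polynomially large in the training time. Gentile & Welper (2022) prove approximation rates for gradient flow in one dimension by keeping the kernel near its limit. These results are additive error bounds or upper bounds. Ours has relative error $o(1)$ up to time $m^{2-\delta}$, and identifies $t\asymp m$ as the time at which the two losses separate.

**Finite width and kernel motion.** Expansions in $1/m$ were developed by Dyer & Gur-Ari (2020), Huang & Yau (2020) and Bordelon & Pehlevan (2023). The closest work is Anonymous (2026), from which we take the model, the limiting spectrum and the question. It proves concentration of the initial kernel on a fixed block of frequencies and computes the kernel's expected initial velocity.

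**Networks against kernels.** Well-known separations use high dimension and a structured target (Yehudai & Shamir, 2019; Ghorbani et al., 2019; Bai & Lee, 2020). Vyas et al. (2022) measure better scaling exponents for networks than for their tangent kernels. In the solvable model of Bordelon et al. (2025), feature learning improves exponents only for targets outside the kernel's Hilbert space. Our separation holds for fixed smooth targets of one variable.

**Kinks and initialization noise.** Williams et al. (2019) describe univariate ReLU networks through the motion of their kinks. Zhang et al. (2020) and Chen et al. (2024) show that the random initial function limits the accuracy of kernel dynamics, and this effect is the source of our $t^{-3/2}$ rate. Keeping a smooth displacement of particles exact, instead of expanding their density, is the idea behind the approximation of Zel'dovich (1970).

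## 3 SETUP AND THE THREE DYNAMICS

### 3.1 Network and residual

Let $\mu$ be the uniform probability measure on the circle, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Write $z(\varphi)=(\cos\varphi,\sin\varphi,1)$ and $v_i=(w_i,b_i)$. The network is

$$f(\varphi)=\frac1{\sqrt m}\sum_{i=1}^m a_i\max\{v_i\cdot z(\varphi),0\},\tag{1}$$

initialized with independent $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_2)$, and with $b_i=0$. The target $y\in C^2(S^1)$ does not depend on $m$.

Put $r=f-y$ and $h_i=\mathbf 1\{v_i\cdot z>0\}$. Gradient flow on $\frac12\|r\|_2^2$ reads

$$\dot a_i=-m^{-1/2}\,v_i\cdot\langle r,h_iz\rangle,\qquad \dot v_i=-m^{-1/2}\,a_i\langle r,h_iz\rangle.\tag{2}$$

The vector field is discontinuous only where some $v_i=0$. There we allow $h_i$ to be any average of indicators of arcs. Global solutions then exist in the sense of Filippov, and our results hold for all of them. For almost every $t$ we have $\partial_tr=-T_tr$, where

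$$T_tq=\frac1m\sum_i h_i\,z\cdot\beta_i,\qquad \beta_i=(a_i^2\,\mathrm{Id}+v_iv_i^\top)\langle q,h_iz\rangle.\tag{3}$$

Let $T_\infty=\mathbb E\,T_0$. Starting from the same residual $r_0=f_0-y$, we compare

$$\partial_tr=-T_tr\ \ \text{(evolving)},\qquad \partial_tr=-T_0r\ \ \text{(frozen)},\qquad \partial_tr=-T_\infty r\ \ \text{(limiting)}.$$

Their losses $\frac12\|r_t\|_2^2$ are denoted $\mathcal L^{\rm ev}(t)$, $\mathcal L^{\rm fr}(t)$ and $\mathcal L^\infty(t)$.

### 3.2 The limiting spectrum and the constant $B$

Let $\mathcal F_k$ be the Fourier subspace of frequency $k$, with projection $P_k$. By Theorem 2 of Anonymous (2026), $T_\infty$ acts on $\mathcal F_k$ as multiplication by $\lambda_k$, where

$$\lambda_0=\tfrac14+\tfrac3{\pi^2},\qquad\lambda_1=\tfrac14+\tfrac1{\pi^2},\qquad
\lambda_k=\begin{cases}\dfrac{k^2+3}{\pi^2(k^2-1)^2},&k\ge2\text{ even},\\[2mm]\dfrac1{\pi^2k^2},&k\ge3\text{ odd}.\end{cases}\tag{4}$$

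The residual moves the two kinks of a neuron through the convolutions

$$V_\pm q(\xi)=\frac1{2\pi}\int_0^\pi q(\xi\mp\tau)(1+\cos\tau)\,d\tau .$$

Define

$$B=\frac3{\pi^2}\sum_\pm\|V_\pm T_\infty^{-1}r_0\|_2^2=\sum_{k\ge0}B_k\|P_kr_0\|_2^2.\tag{5}$$

Computing the multipliers of $V_\pm$ gives

$$B_0=\frac{3}{2\pi^2\lambda_0^2},\qquad B_1=\frac{6}{\pi^2\lambda_1^2}\Big(\frac1{16}+\frac1{\pi^2}\Big),\qquad
B_k=\begin{cases}6k^2\big(\frac{k^2-1}{k^2+3}\big)^2,&k\ge2\text{ even},\\ 6k^2,&k\ge3\text{ odd}.\end{cases}$$

Thus $B$ is comparable to the squared $H^1$ norm of $r_0$. It is random and of order one.

## 4 THE LOSS UNDER EVOLVING AND FROZEN KERNELS

### 4.1 Learning curves

Fix $\delta\in(0,\frac12)$. "With high probability" means with probability tending to one as $m\to\infty$. Every $o(1)$ is uniform in $t$.

**Theorem 1** (Evolving and frozen learning curves). *With high probability, for all $0\le t\le m^{2-\delta}$,*

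$$\mathcal L^{\rm ev}(t)=(1+o(1))\,\mathcal L^\infty(t),\qquad
\mathcal L^{\rm fr}(t)=(1+o(1))\Big(1+\frac{Bt}{m}\Big)\mathcal L^\infty(t).$$

*For $m^{\delta/5}\le t\le m^{2-\delta}$, moreover,*

$$\mathcal L^\infty(t)=(1+o(1))\,\frac14\Big(\frac{\pi}{2t}\Big)^{3/2}.$$

After time $m$ the frozen loss decays as $m^{-1}t^{-1/2}$, while the network continues at $t^{-3/2}$. To leading order, the motion of the kernel cancels the entire cost of finite width. At a common training time, the evolving curves of different widths coincide and the frozen curves are ordered by width.

The gap persists if the initial function is subtracted.

**Corollary 2** (Centered model). *Suppose the trained function is $f_t-f_0$, so that $r_0=-y$, and let $y\neq0$. With high probability, for all $m^{1+\delta}\le t\le m^{2-\delta}$,*

$$\mathcal L^{\rm fr}(t)\ge(1-o(1))\,\frac{Bt}{4m}\,\mathcal L^{\rm ev}(t).$$

### 4.2 The network leaves its tangent space behind

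For most targets, longer training does not let the frozen model catch up.

**Corollary 3** (Separation from the tangent space). *Suppose $P_ky\ne0$ for some odd $k\ge3$. There is $c_y>0$ such that every function representable by the linearization at initialization has loss at least $c_ym^{-2}$. In contrast, with high probability,*

$$\mathcal L^{\rm ev}(m^{2-\delta})\le m^{-3+3\delta/2}.$$

## 5 WHY THE EVOLVING KERNEL WINS

### 5.1 Spectral strength does not account for the gap

**Theorem 4** (Training stays lazy). *With high probability, the following hold for all $t\le m^{2-\delta}$. Every parameter is within $(\log m)^Cm^{-1/2}$ of its initial value. For all $k,l\le m^{1-\delta}$ and unit vectors $\phi\in\mathcal F_k$, $\phi'\in\mathcal F_l$,*

$$|\langle\phi,(T_t-T_\infty)\phi'\rangle|\le m^{-\delta/5}\sqrt{\lambda_k\lambda_l}.$$

The spectral strength on $\mathcal F_k$ is the mean eigenvalue of the kernel compressed to $\mathcal F_k$. By Theorem 4 it equals $(1+o(1))\lambda_k$ for both the evolving and the frozen kernel. Their losses nevertheless differ by a factor as large as $m^{1-\delta}$.

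### 5.2 Translated kinks and jumps

This subsection outlines the argument. The full proofs are in the appendices.

Put $g_t=-\int_0^tr_s\,ds$. For a typical neuron, we show that the kinks $\xi_i^\pm$ satisfy

$$\xi_i^\pm(t)\approx\xi_i^\pm(0)\pm\frac{a_i(0)}{\sqrt m\,|w_i(0)|}\,(V_\pm g_t)\big(\xi_i^\pm(t)\big).$$

The displacement is of order $m^{-1/2}$. The error is only about $1/m$, the spacing between kinks, because $V_\pm g_t$ is evaluated at the final position. On a short arc, training therefore acts through just two numbers, the local values of $V_\pm g_t$. For fixed values of these numbers, the shifted kinks are still uniform and independent across neurons. A union bound over the two numbers removes the dependence created by training.

A kink shifted by $\Delta$ has its $k$-th Fourier coefficient multiplied by $e^{-ik\Delta}$, which has modulus one. The frozen model uses the factor $1-ik\Delta$, whose squared modulus is $1+k^2\Delta^2$. The extra term is the contribution of a jump. At time $t$ the loss is carried by frequencies $k\asymp\sqrt t$, and $\Delta^2\asymp1/m$. This produces the factor $1+Bt/m$.

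## 6 DISCUSSION AND CONCLUSION

On the circle, the infinite-width kernel predicts the loss of a finite ReLU network for polynomially longer than the network's own initial kernel does. Small parameter motion and stable spectral strengths do not guarantee that the linearization has the right scaling law.

The results concern population gradient flow, a fixed target and $m\to\infty$. The runs of Anonymous (2026) have $m\le1024$, and at the smaller widths the strength changes by a large factor, so they lie outside this asymptotic regime. Theorem 1 reproduces the clustering and ordering of their curves, and shows that a large advantage needs no growth in strength. It does not explain that growth, nor the reversal they report at width 1024. Finite samples remain to be treated, as do times beyond $m^2$, when individual kinks are resolved.

## REFERENCES

Anonymous. Spectral bias in the evolving neural tangent kernel at finite width. Submitted to ICLR 2027, 2026.

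Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

B. Bordelon, A. Atanasov, and C. Pehlevan. How feature learning can improve neural scaling laws. *ICLR*, 2025.

B. Bordelon and C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. *NeurIPS*, 2023.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

B. Bowman and G. Montúfar. Spectral bias outside the training set for deep networks in the kernel regime. *NeurIPS*, 2022.

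G. Chen, Y. Li, and Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. *NeurIPS*, 2024.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.

R. Gentile and G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399, 2022.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Limitations of lazy training of two-layers neural networks. *NeurIPS*, 2019.

J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

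J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

N. Vyas, Y. Bansal, and P. Nakkiran. Limitations of the NTK for understanding generalization in deep learning. arXiv:2206.10012, 2022.

F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

Ya. B. Zel'dovich. Gravitational instability: An approximate theory for large density perturbations. *Astron. Astrophys.*, 5, 1970.

Y. Zhang, Z.-Q. J. Xu, T. Luo, and Z. Ma. A type of generalization error induced by initialization in deep neural networks. *MSML*, 2020.

## APPENDIX CONTENTS

Appendix A fixes notation and proves the estimates at initialization. Appendix B controls the kinks and the kernel, assuming a decay bound on the residual. Appendix C proves that bound by a continuity argument. Appendix D deduces the results of the main text.

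## A NOTATION AND ESTIMATES AT INITIALIZATION

### A.1 Conventions

Set

$$\epsilon=m^{-1/2},\qquad t_*=m^{2-\delta},\qquad\Lambda=m^{\delta/20},\qquad K_t=\sqrt{1+t},\qquad T=T_\infty.$$

Throughout, $m$ is large and $t\le t_*$, so $\epsilon K_t^{1/2}\le2\Lambda^{-5}$. Functions on the circle are viewed as periodic functions on $\mathbb R$.

Positive constants $C,c_0$ depend at most on $y$. The symbol $\ell$ denotes a factor $C(\log m)^C$ that may change from line to line. For a small $\eta>0$, we write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le m^{C_1\eta}Y$ with $C_1$ absolute. Only finitely many such exponents occur. We choose $\eta$ so that all these factors are below $\Lambda^{1/8}$.

Define $\|q\|_*=\sup_I|\int_Iq\,d\mu|$, the supremum being over arcs. Integration by parts gives the first of the following bounds. The second follows from the first, and the third by differentiation:

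$$\Big|\int_IqF\,d\mu\Big|\le\|q\|_*\big(\sup_I|F|+\mathrm{Var}_IF\big),\qquad\|V_\pm q\|_\infty\le C\|q\|_*,\qquad\mathrm{Lip}(V_\pm q)\le C\|q\|_\infty.\tag{6}$$

Here $\mathrm{Var}_I$ denotes total variation on $I$.

### A.2 Filters

A *filter at scale $N$* is an operator

$$A_Nq(\varphi)=\int_{\mathbb R}p(s)\,[q(\varphi)-q(\varphi+s/N)]\,ds,$$

where $p$ is a fixed, even, rapidly decreasing function. Filters annihilate affine functions on $\mathbb R$. We use two of them.

- Let $S_N$ have multiplier $\vartheta(k/N)$, where $\vartheta$ is smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $\mathrm{Id}-S_N$ is a filter at scale $N$.
- Let $\Pi_t$ have multiplier $e^{-t/(\pi k)^2}$, read as $0$ at $k=0$. It is a filter at scale $\sqrt t$, because $1-e^{-1/(\pi u)^2}$ is smooth and is integrable together with all its derivatives.

Put $\Delta_1=S_1$, and $\Delta_N=S_N-S_{N/2}$ for dyadic $N\ge2$. Suppose a multiplier is supported on $|k|\le4N$, is bounded by $1$, and has first differences at most $1/N$. By Cauchy–Schwarz and Parseval, its kernel has $L^1$ norm at most $C$. By (4), $\lambda_k\asymp(1+k)^{-2}$ and $|\lambda_{k+1}-\lambda_k|\le C(1+k)^{-3}$. Hence

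$$\|e^{-\tau T}\Delta_Nq\|_\infty\le Ce^{-c_0\tau/N^2}\|\Delta_Nq\|_\infty,\qquad\|T\Delta_Nq\|_\infty\le CN^{-2}\|\Delta_Nq\|_\infty,\qquad\|\Delta_Nq\|_*\le\frac CN\|\Delta_Nq\|_\infty.\tag{7}$$

If $q$ has no frequencies below $M$, summing over blocks gives $\|q\|_*\le CM^{-1}\|q\|_\infty$ and $\|Tq\|_\infty\le CM^{-2}\|q\|_\infty$. The exponential series then gives $\|e^{-\tau T}q\|_\infty\le C\|q\|_\infty$ for $\tau\le M^2$.

We measure residuals at time $t$ in the norm

$$\mathcal N_t(q)=K_t^{3/2}\|q\|_\infty+K_t^{5/2}\|q\|_*.$$

For dyadic $M\ge K_t$ and $K_t^2/2\le1+\tau\le K_t^2$, the preceding bounds imply

$$\mathcal N_t(e^{-\tau T}q)\le CK_t^{3/2}\Big(\sum_{N\le M}e^{-c_0K_t^2/N^2}\|\Delta_Nq\|_\infty+\|(\mathrm{Id}-S_M)q\|_\infty\Big).\tag{8}$$

### A.3 Shifted kinks

From here on, $a_i$ without a time argument is the initial value, and $w_i(0)=\rho_i(\cos\psi_i,\sin\psi_i)$. Put $e_i=\epsilon/\rho_i$. A neuron is *regular* if $|a_i|\le\log m$ and $m^{2\eta}\epsilon\le\rho_i\le\log m$. A primed sum runs over regular neurons.

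Let $J(\varphi)=\frac12-\{\varphi/2\pi\}$, where braces denote the fractional part. This sawtooth has a unit jump at $0$. Let $H$ be its mean-zero periodic primitive. For $c\in\mathbb R$ and each of the five weights $\kappa_i\in\{1,a_i^2,\rho_i^2,a_i\rho_i,e_i\}$, define

$$\zeta_i^\pm(c)=\psi_i\pm\frac\pi2\pm c\,a_ie_i,\qquad G_\kappa^\pm(\varphi,c)=\epsilon\sum\nolimits'\kappa_i\,J\big(\varphi-\zeta_i^\pm(c)\big),\qquad\bar\kappa=\frac1m\sum\nolimits'\kappa_i.$$

For fixed $c$, the point $\zeta_i^\pm(c)$ is uniform on the circle and independent of $(a_i,\rho_i)$.

**Lemma 5.** *With high probability the following hold.*

*(a) All $|a_i|$ and $\rho_i$ are at most $\log m$, and at most $m^{5\eta}$ neurons are irregular. Also $\|f_0\|_\infty\le\ell$ and $\frac1m\sum\rho_i^{-1}\le\ell$. For the weights $a\rho$, $a^2$, $\rho^2$, the average $\bar\kappa$ is within $\ell\epsilon$ of $0$, $1$, $2$ respectively.*

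*(b) For all $\varphi$, $|c|\le m^{1/4}$, $R\ge1$ and $j\in\{1,2\}$, at most $\ell Rm^{1-j/2}$ regular neurons satisfy $\mathrm{dist}(\zeta_i^\pm(c),\varphi)\le Re_i^j$.*

*(c) For all $\varphi,\varphi'$ and $|c|,|c'|\le m^{1/4}$,*

$$|G_\kappa^\pm(\varphi,c)-G_\kappa^\pm(\varphi',c')|\le\ell\big(|\varphi-\varphi'|+\epsilon|c-c'|+\epsilon^2\big)^{1/2}.$$

*Proof.* Part (a) follows from Gaussian tails and the inequalities of Markov and Chebyshev, using $\mathbb P(\rho\le s)\le s^2/2$ and $\mathbb E\rho^{-1}<\infty$. For $f_0$, condition on the hidden weights and take a union bound over a fine grid.

In (b), for fixed parameters the count is binomial with mean at most

$$Rm\epsilon^j\,\mathbb E[\rho^{-j};\text{regular}]\le CRm^{1-j/2}\log m.$$

Chernoff's bound gives the claim with failure probability $e^{-\log^2m}$. Take a union bound over dyadic $R\le 2m$ and a grid of mesh $m^{-3}$ in $(\varphi,c)$. Within a grid cell, $\varphi-\zeta_i^\pm(c)$ changes by at most $\ell m^{-3}\le e_i^j$, so the bound extends to all parameters. It is trivial for $R>m$.

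In (c), the increment is $\epsilon$ times a sum of independent centered variables bounded by $\ell$. For uniform $X$ we have $\mathbb E(J(X+d)-J(X))^2\le|d|$. Each summand therefore has variance at most $\ell(|\varphi-\varphi'|+\epsilon|c-c'|)$. Bernstein's inequality gives the bound on the same grid. By (b) with $j=2$, at most $\ell$ summands jump within a cell, so $G_\kappa^\pm$ varies there by at most $\ell\epsilon$. □

### A.4 Local energy

For $c=(c^+,c^-)$ and $c'=(c'^+,c'^-)$, define

$$\mathcal R_{c,c'}(\varphi)=\epsilon\sum\nolimits'\sum_\pm\Big[a_i\rho_i\,H\big(\varphi-\zeta_i^\pm(c^\pm)\big)\mp\epsilon\,c'^\pm a_i^2\,J\big(\varphi-\zeta_i^\pm(0)\big)\Big].$$

Thus $\mathcal R_{c,0}$ has shifted kinks, and $\mathcal R_{0,c}$ is its first-order expansion in $c$. The $H$ terms have derivative $\sum_\pm G^\pm_{a\rho}$, and the $J$ terms are multiples of $G^\pm_{a^2}$. For parameters at most $m^{1/4}$ and any filter at scale $1\le N\le m$, Lemma 5(c) gives

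$$\|A_N\mathcal R_{c,c'}\|_\infty\le\ell N^{-3/2}(1+\epsilon N|c'|).\tag{9}$$

**Lemma 6.** *With high probability the following holds uniformly. Let $\Lambda^4\le t\le t_*$, let $I$ be an arc with $\Lambda^{1/8}\le|I|\sqrt t\le2\Lambda^{1/8}$, and let $c,c'\in[-m^{1/4},m^{1/4}]^2$ with $c=0$ or $c'=0$. Then*

$$\frac1{|I|}\int_I(\Pi_t\mathcal R_{c,c'})^2\,d\varphi=(1+o(1))\,\Sigma^2,\qquad\Sigma^2=\frac12\Big(\frac\pi{2t}\Big)^{3/2}\Big(1+\frac{3|c'|^2t}{\pi^2m}\Big).$$

*Proof.* Fix the parameters and write $\Pi_t\mathcal R_{c,c'}=\epsilon\sum_iY_i$, with $Y_i=0$ for irregular neurons. The $Y_i$ are i.i.d. centered stationary random functions.

*Step 1: the mean.* For $k\ne0$ we have $|\hat J(k)|=1/(2\pi|k|)$ and $|\hat H(k)|=1/(2\pi k^2)$. Riemann sums give

$$\|\Pi_tH\|_2^2\sim\frac18\Big(\frac\pi{2t}\Big)^{3/2},\qquad\|\Pi_tJ\|_2^2\sim\frac{4t}{\pi^2}\|\Pi_tH\|_2^2.$$

At distance more than $\frac12$ from $0$, both $\Pi_tH$ and $\Pi_tJ$ are $O(1/t)$, which is negligible relative to their norms. The two shifted kinks of a neuron are at distance at least $1$ unless $|a|/\rho>m^{1/4}$. That event contributes $o(1)$ to $\mathbb Ea^2\rho^2$. Cross terms between the two kinks are therefore negligible.

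Cross terms between $H$ and $J$ occur only when $c=0$, and they vanish by the symmetry of $a$. Since $\mathbb Ea^2\rho^2=2$ and $\mathbb Ea^4=3$,

$$\mathbb E\,Y_1(\varphi)^2\sim4\|\Pi_tH\|_2^2+3\epsilon^2|c'|^2\|\Pi_tJ\|_2^2\sim\Sigma^2.$$

*Step 2: concentration.* We use Talagrand's inequality in the following form (Bousquet, 2002; Klein & Rio, 2005). Let $X_i$ be independent centered vectors in a Hilbert space with $\|X_i\|\le b$. Put $Z=\|\sum X_i\|$ and $w=\sup_{\|v\|=1}\sum\mathbb E\langle X_i,v\rangle^2$. Then

$$\mathbb P\Big(|Z-\mathbb EZ|>C\sqrt{(w+b\,\mathbb EZ)u}+Cbu\Big)\le2e^{-u}.$$

Apply this to $X_i=\epsilon Y_i$ in $L^2(I,d\varphi/|I|)$. For every $k\neq 0$,

$$\mathbb E|\hat Y_1(k)|^2\le Ce^{-2t/(\pi k)^2}\big(k^{-4}+\epsilon^2|c'|^2k^{-2}\big)\le C\Sigma^2/\sqrt t.$$

Stationarity then gives $w\le C\Sigma^2/(|I|\sqrt t)\le C\Sigma^2\Lambda^{-1/8}$. We may also take $b\le\ell\epsilon\Sigma|I|^{-1/2}\le\ell\Sigma\Lambda^{-5}$.

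It follows that $Z$ has variance $o(\Sigma^2)$, so $\mathbb EZ\sim\Sigma$ by Step 1. Taking $u=\log^2m$ gives $Z=(1+o(1))\Sigma$ with failure probability $2e^{-\log^2m}$.

Finally, $Z^2$ is Lipschitz in $t$, $c$, $c'$ and the endpoints of $I$, with constant $m^C$. Indeed, only the Lipschitz function $H$ is shifted by $c$. A union bound over a polynomial grid completes the proof. □

From now on we work on the events of Lemmas 5 and 6.

## B MOTION OF THE KINKS AND OF THE KERNEL

Let $\iota=0$ for the evolving dynamics and $\iota=1$ for the frozen dynamics. For either one, set

$$D(N)=1+\iota\epsilon N,\qquad g_t=-\int_0^tr_s\,ds,\qquad U_t^\pm=V_\pm g_t,$$

and consider the hypothesis

$$\mathcal N_s(r_s)\le m^\eta D(K_s)\quad\text{for all }s\le t.\tag{$H_t$}$$

It holds at $t=0$ by Lemma 5(a). Integrating it in time gives

$$\|g_t\|_*\lesssim1,\qquad\|U_t^\pm\|_\infty\lesssim1,\qquad\mathrm{Lip}(U_t^\pm)\lesssim K_t^{1/2}D(K_t).\tag{10}$$

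In the rest of this appendix the dynamics is the evolving one, and $(H_t)$ is assumed. By (6), for $d=|\varphi-\varphi'|$,

$$|U_t^\pm(\varphi)-U_t^\pm(\varphi')|\lesssim\int_0^\infty\min\{dK_s^{-3/2},K_s^{-5/2}\}\,ds\lesssim d^{1/2}.\tag{11}$$

### B.1 Positions of the kinks

**Lemma 7.** *Every neuron moves by $\tilde O(\epsilon)$. A regular neuron is active on an arc $(\xi_i^-(t),\xi_i^+(t))$ whose endpoints move by $\tilde O(e_i)$. With $\xi=\xi_i^\pm(t)$, for every bounded $q$,*

$$z(\xi)\cdot\langle q,h_i(t)z\rangle=V_\pm q(\xi)+\tilde O(e_i\|q\|_*),\tag{12}$$

*and*

$$\xi=\zeta_i^\pm\big(U_t^\pm(\xi)\big)+\tilde O(e_i^2).\tag{13}$$

*Proof.* Let $\theta_i(s)=(a_i(s),v_i(s))$. By (2) and (6), $|\dot\theta_i|\le C\epsilon\|r_s\|_*|\theta_i|$. Since $\int_s^\infty K_u^{-5/2}du=4K_s^{-1/2}$, Grönwall's inequality gives

$$|\theta_i(t)-\theta_i(s)|\le\ell m^\eta\epsilon K_s^{-1/2}\qquad(s\le t).$$

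For a regular neuron, $v_i$ thus stays within $\rho_i/10$ of $v_i(0)$. On that ball the kinks $\arg w\pm\arccos(-b/|w|)$ are $C/\rho_i$-Lipschitz. Hence

$$|\xi_i^\pm(t)-\xi_i^\pm(s)|\lesssim e_iK_s^{-1/2}.$$

Both terms of (12) integrate $q$ against $1+\cos(\cdot-\xi)$. Their domains differ by an arc of length $\tilde O(e_i)$ ending at the antipode of $\xi$, where this weight vanishes. The first bound of (6) gives (12).

Next, integrate the equation for $v_i$ in (2). Replacing $a_i(s)$ by $a_i$ costs $\tilde O(\epsilon^2)$. Replacing $h_i(s)$ by its *final* value $h_i(t)$ costs

$$\tilde O\Big(\epsilon\int_0^tK_s^{-3/2}\cdot e_iK_s^{-1/2}\,ds\Big)=\tilde O(\epsilon e_i),$$

because $\int_0^tK_s^{-2}ds=\log(1+t)$. Therefore

$$v_i(t)=v_i(0)+\epsilon a_i\langle g_t,h_i(t)z\rangle+\tilde O(\epsilon e_i).$$

Take the inner product with $z(\xi)$ and use (12). With $d=\xi-\xi_i^\pm(0)$, we obtain

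$$0=\mp\rho_i\sin d+\epsilon a_iU_t^\pm(\xi)+\tilde O(\epsilon e_i).$$

Divide by $\rho_i$ and use $d-\sin d=\tilde O(e_i^2)$ to get (13). □

### B.2 Local statistics of the kinks

Define $\Xi_\kappa^\pm(\varphi)=\epsilon\sum'\kappa_iJ(\varphi-\xi_i^\pm(t))$.

**Lemma 8.** *For every $\varphi_0$, the function $\Xi_\kappa^\pm-G_\kappa^\pm(\cdot,U_t^\pm(\varphi_0))$ changes by $\tilde O(K_t^{1/2}|\varphi-\varphi_0|+\epsilon)$ between $\varphi_0$ and $\varphi$. Consequently, for every arc $I$,*

$$\frac1m\sum\nolimits'\kappa_i\mathbf 1_I(\xi_i^\pm(t))=\bar\kappa\,\mu(I)+\tilde O\big(\epsilon|I|^{1/2}+\epsilon K_t^{1/2}|I|+\epsilon^2\big).\tag{14}$$

*In particular, $I$ contains $\tilde O(m|I|+1)$ kinks.*

*Proof.* We drop the superscript $\pm$. Fix $\varphi$, and put $\xi_i=\xi_i(t)$ and $\zeta_i=\zeta_i(U_t(\varphi))$. Then

$$J(\varphi-\xi_i)-J(\varphi-\zeta_i)=\frac{\xi_i-\zeta_i}{2\pi},$$

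unless a point of $\varphi+2\pi\mathbb Z$ lies between $\xi_i$ and $\zeta_i$.

In that exceptional case, $d_i=|\xi_i-\zeta_i|$ is at least $\mathrm{dist}(\xi_i,\varphi)$. By (13) and (11), $d_i\lesssim e_id_i^{1/2}+e_i^2$. Hence $\mathrm{dist}(\zeta_i,\varphi)\le d_i\lesssim e_i^2$. Lemma 5(b) allows only $\tilde O(1)$ such neurons, and each changes the identity by $\tilde O(1)$.

Summing over $i$ gives, with a constant that does not depend on $\varphi$,

$$\Xi_\kappa(\varphi)=G_\kappa(\varphi,U_t(\varphi))\mp\frac{U_t(\varphi)}{2\pi m}\sum\nolimits'\frac{\kappa_ia_i}{\rho_i}+\text{const}+\tilde O(\epsilon).$$

Let $d=|\varphi-\varphi_0|$. By (10) and Lemma 5(a), the second term changes by $\tilde O(K_t^{1/2}d)$. By Lemma 5(c), replacing $U_t(\varphi)$ by $U_t(\varphi_0)$ in the first term costs

$$\tilde O\big((\epsilon K_t^{1/2}d)^{1/2}+\epsilon\big)=\tilde O(K_t^{1/2}d+\epsilon).$$

This proves the first claim. The increment of $\Xi_\kappa$ over $I$ is $\epsilon\sum'\kappa_i(\mathbf 1_I(\xi_i)-\mu(I))$, so Lemma 5(c) gives (14). The count follows by taking $\kappa=1$. □

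### B.3 The kernel

**Lemma 9.** *Let $K_t\le M\le m$, $\omega=\epsilon M^{1/2}$, $E_t=T_t-T$ and $\|q\|_{*,M}=\|q\|_*+\|q\|_\infty/M$. Then*

$$\|E_tq\|_\infty\lesssim\omega\|q\|_{*,M},\qquad|E_tq(\varphi)-E_tq(\varphi')|\lesssim\omega\|q\|_{*,M}\big(|\varphi-\varphi'|+1/M\big).$$

*In particular, $\|\Delta_NE_tq\|_\infty\lesssim\omega\|q\|_{*,M}/N$ for $N\le M$.*

*Proof.* Normalize $\|q\|_{*,M}=1$, so that $|\beta_i|\lesssim1$ in (3). Irregular neurons contribute $\tilde O(1/m)$ pointwise. Since $1/m\le\omega/M$, we may discard them.

*Step 1: quadrature.* On arcs of length at most $1/M$, the error in (14) is $\tilde O(\omega/M)$. Let $F$ be bounded by $C$, with variation at most $C$ on every such arc. Cut an arc $I$ into pieces of length at most $1/M$ and integrate by parts on each. This gives

$$\frac1m\sum\nolimits'\kappa_i(F\mathbf 1_I)(\xi_i^\pm)=\bar\kappa\int_IF\,d\mu+\tilde O\big(\omega(|I|+1/M)\big).\tag{15}$$

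The increment of $T_tq$ over $I$ is the sum of its jumps in $I$ and the integral of the density $\frac1m\sum'h_i\,z'\cdot\beta_i$. We treat these in turn.

*Step 2: jumps.* Since $v_i\cdot z(\xi_i^\pm)=0$, (12) shows that the jump at $\xi_i^\pm$ is

$$\mp\frac1m\big[a_i^2V_\pm q(\xi_i^\pm)+\tilde O(e_i)\big].$$

Apply (15) with the weights $a^2$ and $e$, and with $F=V_\pm q$ and $F=1$ respectively. The jumps in $I$ sum to $\sum_\pm\mp\int_IV_\pm q\,d\mu$, with error $\tilde O(\omega(|I|+1/M))$.

*Step 3: density and values.* Define the periodic functions

$$Q_\pm(\xi)=\tfrac14\langle q,z\rangle\pm\frac1{2\pi}\int_0^\xi\big(qz-\langle q,z\rangle\big)\,d\varphi.$$

They are bounded by $C$ and are $CM$-Lipschitz. Since $\xi_i^+-\xi_i^-=\pi+\tilde O(e_i)$,

$$\langle q,h_iz\rangle=\sum_\pm Q_\pm(\xi_i^\pm)+\tilde O(e_i).$$

Let $n_\xi^\pm=(\cos(\xi\mp\frac\pi2),\sin(\xi\mp\frac\pi2),0)$ and $\chi_\xi^\pm=\mathbf 1\{n_\xi^\pm\cdot z>0\}$. Fix $\varphi$. For either sign and $\xi=\xi_i^\pm$, we have $v_i(t)=\rho_in_\xi^\pm+\tilde O(\epsilon)$. We also have $h_i(\varphi)=\chi_\xi^\pm(\varphi)$, unless $\varphi$ is within $\tilde O(e_i)$ of an initial kink. By Lemma 5(b) there are $\tilde O(\sqrt m)$ such exceptions.

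Hence, for $u\in\{z(\varphi),z'(\varphi)\}$,

$$\frac1m\sum\nolimits'h_i(\varphi)\,u\cdot\beta_i=\frac1m\sum\nolimits'\sum_\pm\Big[\chi_\xi^\pm(\varphi)\,u\cdot\big(a_i^2\,\mathrm{Id}+\rho_i^2n_\xi^\pm n_\xi^{\pm\top}\big)Q_\pm(\xi)\Big]_{\xi=\xi_i^\pm}+\tilde O(\epsilon).$$

Apply (15) on the whole circle. Up to $\tilde O(\omega)$, the right side equals the integral over uniform $\xi$, with $a_i^2$ and $\rho_i^2$ replaced by their means.

*Step 4: identification.* At time $0$ the single-neuron formulas of Steps 2 and 3 are exact, and the kinks are uniform. The integrals obtained are therefore the corresponding expressions for $Tq=\mathbb ET_0q$. The choice $u=z(\varphi)$ proves the first bound. The choice $u=z'(\varphi)$, together with Step 2, proves the second. □

## C DECAY OF THE RESIDUAL

This appendix treats the evolving and frozen dynamics together.

### C.1 Local form of the residual

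**Lemma 10.** *Assume $(H_t)$. Fix $\varphi_0$ and put $U=(U_t^+(\varphi_0),U_t^-(\varphi_0))$. Let $\mathcal R=\mathcal R_{U,0}$ in the evolving case and $\mathcal R=\mathcal R_{0,U}$ in the frozen case. For every filter $A_N$, with $d=|\varphi-\varphi_0|+1/N$,*

$$|A_N(r_t-\mathcal R)(\varphi)|\lesssim K_t^{1/2}D(K_t)\,d^2+\epsilon d+\iota\epsilon^2.\tag{16}$$

*At $t=0$ the left side is at most $\ell(d^2+\epsilon d)$.*

*Proof.* Filters annihilate affine functions. It therefore suffices to show that $r_t-\mathcal R$ differs from an affine function by the stated error, now with $d=|\varphi-\varphi_0|$.

*Evolving case.* There are $\tilde O(1)$ irregular neurons, each with $|v_i|\lesssim\epsilon$. They contribute $\tilde O(\epsilon^2)$ to $f_t$ and $f_t'$. The remaining part $\bar f$ of the network satisfies, in the sense of distributions,

$$\bar f''=\epsilon\sum\nolimits'a_i(t)\,p_i\,(\delta_{\xi_i^+}+\delta_{\xi_i^-})-\bar f+\epsilon\sum\nolimits'a_i(t)\,b_i(t)\,h_i,\qquad p_i=\sqrt{|w_i(t)|^2-b_i(t)^2}.$$

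The last two terms are $\tilde O(1)$, by $(H_t)$ and $|b_i(t)|\lesssim\epsilon$. Also $a_i(t)p_i=a_i\rho_i+\tilde O(\epsilon)$.

Now use the count in Lemma 8, the bound $|\epsilon\sum'a_i\rho_i|\le\ell$, and $y\in C^2$. They show that $r_t'-\sum_\pm\Xi_{a\rho}^\pm$ changes by $\tilde O(d+\epsilon^2)$ between $\varphi_0$ and $\varphi$. By Lemma 8, $(r_t-\mathcal R)'$ then changes by $\tilde O(K_t^{1/2}d+\epsilon)$. Integrating proves the claim.

At $t=0$ the biases vanish, $\Xi_\kappa^\pm=G_\kappa^\pm(\cdot,0)$ and $\|f_0\|_\infty\le\ell$. The same argument then gives the error $\ell(d^2+\epsilon d)$.

*Frozen case.* Here $r_t=r_0+T_0g_t$, and $r_0$ has just been compared with $\mathcal R_{0,0}$. In (3), with $q=g_t$, we have $|\beta_i|\lesssim1$ by (10). Irregular neurons thus contribute $\tilde O(\epsilon^2)$. By the count in Lemma 8 at time $0$, the density $\frac1m\sum'h_i\,z'\cdot\beta_i$ changes by $\tilde O(d+\epsilon^2)$.

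The jumps are exactly $\mp\epsilon^2a_i^2U_t^\pm(\xi_i^\pm(0))$. Replacing $U_t^\pm$ by its value at $\varphi_0$ costs

$$\tilde O\big(K_t^{1/2}D(K_t)\,d(d+\epsilon^2)\big).$$

After this replacement, the jumps sum to $\mathcal R_{0,U}-\mathcal R_{0,0}$ plus an affine function. To conclude, use $d\epsilon^2\le d^2+\epsilon^4$ and $K_t^{1/2}D(K_t)\le2m$. □

Take $\varphi=\varphi_0$ in (16) and combine it with (9). For $1\le N\le m$ this gives

$$\|(\mathrm{Id}-S_N)r_t\|_\infty\le\ell N^{-3/2}\big(1+\iota\epsilon N\|g_t\|_*\big)+\tilde O\Big(\frac{K_t^{1/2}D(K_t)}{N^2}+\frac{\epsilon D(N)}N\Big),\tag{17}$$

$$\|(\mathrm{Id}-S_N)r_0\|_\infty\le\ell N^{-3/2}.\tag{18}$$

The same bounds hold with $\Delta_N$ in place of $\mathrm{Id}-S_N$. For $N=1$ this follows from $\|r_t\|_\infty\lesssim1$ and $\|r_0\|_\infty\le\ell$.

### C.2 Closing the hypothesis

Given $t$, write $K=K_t$ and $D=D(K)$. Define $t_0\le t$ by $K_{t_0}=\max\{1,K/\Lambda\}$, and put $g_t^\infty=-\int_0^te^{-sT}r_0\,ds$.

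**Proposition 11.** *For both dynamics and all $t\le t_*$, the hypothesis $(H_t)$ holds, and*

$$\mathcal N_t\big(r_t-e^{-(t-t_0)T}r_{t_0}\big)\lesssim D\Lambda^{-1/2},\tag{19}$$

$$\|g_t-g_t^\infty\|_*\lesssim\Lambda^{-1/2},\tag{20}$$

$$\mathcal N_t(r_t)\le\ell D.\tag{21}$$

*Proof.* We derive the three bounds from $(H_t)$. Since $\mathcal N_t(r_t)$ is continuous in $t$ and $\ell<m^\eta/2$, the bound (21) then extends $(H_t)$ to all of $[0,t_*]$.

Choose a dyadic $M\in[K\Lambda,2K\Lambda)$. Then $M\le m$ and $\omega=\epsilon M^{1/2}\le3\Lambda^{-9/2}$.

*Step 1: proof of (19).* For $s\in[t_0,t]$, the hypothesis gives $\|r_s\|_{*,M}\lesssim DK^{-5/2}\Lambda^{5/2}$. By Duhamel's formula,

$$r_t-e^{-(t-t_0)T}r_{t_0}=-\int_{t_0}^te^{-(t-s)T}E_sr_s\,ds,$$

with $E_0$ in place of $E_s$ in the frozen case. By Lemma 9 and (7), each block $N\le M$ of this integral has sup norm

$$\lesssim N^2\cdot\frac\omega N\cdot DK^{-5/2}\Lambda^{5/2}.$$

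Its $\mathcal N_t$ norm is therefore $\lesssim(1+N/K)\,\omega D\Lambda^{5/2}\lesssim D/\Lambda$. There are $O(\log m)$ blocks.

For the remaining frequencies we bound the two terms of the difference separately. By (17) and (10), for $s\in\{t_0,t\}$,

$$\|(\mathrm{Id}-S_M)r_s\|_\infty\lesssim M^{-3/2}D(M)\lesssim DK^{-3/2}\Lambda^{-1/2}.$$

The high-frequency bounds stated after (7) complete the proof of (19).

*Step 2: proof of (20).* By (8) and (18), $\mathcal N_s(e^{-sT}r_0)\le\ell$ for all $s\le t_*$. Hence $\|g_s^\infty\|_*\le\ell$.

At times $s$ with $K_s\le\Lambda$, the starting time in (19) is $0$. These times contribute $\tilde O(\Lambda^{-1/2})$ to $\|g_t-g_t^\infty\|_*$. At later times we bound the two integrands separately, which gives

$$\tilde O\Big(\int_{\Lambda\le K_s\le K}K_s^{-5/2}(1+\epsilon K_s)\,ds\Big)=\tilde O(\Lambda^{-1/2}+\epsilon K^{1/2}).$$

This proves (20), at time $t$ and at all earlier times. In particular $\|g_{t_0}\|_*\le\ell$.

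*Step 3: proof of (21).* If $t_0=0$, combine (19) with the first bound of Step 2. Otherwise $K_{t_0}=K/\Lambda$. Insert (17) at time $t_0$ into (8). The dyadic sum $\sum_{N\le M}N^{-j}e^{-c_0K^2/N^2}$ is at most $\ell K^{-j}$ for each fixed $j\ge0$. Therefore

$$\mathcal N_t(e^{-(t-t_0)T}r_{t_0})\le\ell D+\tilde O\big(D\Lambda^{-1/2}+D\epsilon K^{1/2}\big)\le\ell D.$$

Adding (19) gives (21). □

## D PROOFS OF THE MAIN RESULTS

### D.1 Learning curves

*Proof of Theorem 1. Step 1: the constant $B$.* The Fourier coefficients of $y$ and of $\max\{\cos,0\}$ are $O(k^{-2})$. Hence $\mathbb E\|P_kr_0\|_2^2\le C(1+k)^{-4}$. By Markov's inequality, with high probability,

$$B\le\ell,\qquad\sum_kB_ke^{-2(\Lambda^2-1)\lambda_k}\|P_kr_0\|_2^2\le\ell/\Lambda.$$

Given the hidden weights, $\langle f_0,1\rangle$ is Gaussian with variance $\sum\rho_i^2/(\pi^2m)$. So with high probability $B\ge B_0\langle r_0,1\rangle^2\ge1/\log m$.

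We have $g_s^\infty=-T^{-1}(\mathrm{Id}-e^{-sT})r_0$. These bounds, together with (5), (6) and (20), give

$$\frac3{\pi^2}\sum_\pm\|U_s^\pm\|_2^2=(1+o(1))B\qquad\text{whenever }K_s\ge\Lambda.\tag{22}$$

*Step 2: late times.* Let $t\ge\Lambda^4=m^{\delta/5}$, so that $K_{t_0}=K/\Lambda\ge\Lambda$. By (4), the multipliers of $e^{-(t-t_0)T}$ and $\Pi_t$ differ by at most $C(1+t_0)/t\le C\Lambda^{-2}$. By (21), $\|r_{t_0}\|_2\le\ell DK^{-3/2}\Lambda^{3/2}$. Together with (19), this gives

$$\|r_t-\Pi_tr_{t_0}\|_2\lesssim DK^{-3/2}\Lambda^{-1/2}.$$

Partition the circle into arcs $I$ of the length required by Lemma 6. In each arc choose a point $\varphi_0$ at which the continuous function $\sum_\pm(U_{t_0}^\pm)^2$ equals its average over $I$. Let $\mathcal R_I$ be the function given by Lemma 10 at time $t_0$ and base point $\varphi_0$. On $I$ we have $d\le C\Lambda^{1/8}/K$, so (16) yields

$$\sup_I|\Pi_tr_{t_0}-\Pi_t\mathcal R_I|\lesssim DK^{-3/2}\Lambda^{-1/4}.$$

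Lemma 6 applies to every $\mathcal R_I$, because it is uniform in the parameters. Sum over the arcs and use (22):

$$\|r_t\|_2=(1+o(1))\Big[\frac12\Big(\frac\pi{2t}\Big)^{3/2}\Big(1+\iota\frac{Bt}m\Big)\Big]^{1/2}+\tilde O\big(DK^{-3/2}\Lambda^{-1/4}\big).$$

The last term is negligible, since $D^2\le\ell(1+\iota Bt/m)$.

For the limiting dynamics, $\|e^{-tT}r_0-\Pi_tr_0\|_2\le\ell/t$. Lemma 10 at time $0$ and Lemma 6 with $c=c'=0$ give the same formula with $\iota=0$. This proves all claims for $t\ge\Lambda^4$.

*Step 3: early times.* Let $t\le\Lambda^4$. Use Duhamel's formula from time $0$, Lemma 9 with $M=K_s$, and (21). For both dynamics,

$$\|r_t-e^{-tT}r_0\|_2\lesssim\epsilon\int_0^tK_s^{-2}\,ds\lesssim\epsilon.$$

By monotonicity and Step 2, $\|e^{-tT}r_0\|_2\ge c_0\Lambda^{-3}$, which is polynomially larger. Since $Bt/m=o(1)$ on this range, the proof is complete. □

*Proof of Corollary 2.* Appendix B uses only (2) and $(H_t)$, so it is unchanged. Lemma 10 holds with $\mathcal R-\mathcal R_{0,0}$ in place of $\mathcal R$, by subtracting the time-zero description of $f_0$. This at most doubles (9), so Proposition 11 and (22) still hold. Now $B$ is a positive constant.

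Put $\Sigma_0^2=\frac12(\pi/2t)^{3/2}$. Repeat Step 2 above, and use the triangle inequality to separate $\mathcal R_{0,0}$. In the evolving case this gives $\|r_t\|_2\le(2+o(1))\Sigma_0$. In the frozen case it gives

$$\|r_t\|_2\ge(1-o(1))\Sigma_0\sqrt{1+Bt/m}-(1+o(1))\Sigma_0.$$

Since $t/m\to\infty$, the claim follows. □

### D.2 The tangent space

*Proof of Corollary 3.* The upper bound is Theorem 1 at $t=m^{2-\delta}$.

For the lower bound, every function of the linearized model has the form $\sum_ih_i(0)\,z\cdot u_i$ with $u_i\in\mathbb R^3$. Consider the orthogonal projection $q\mapsto q_{\rm odd}=\frac12(q-q(\cdot+\pi))$. Each $h_i(0)$ is the indicator of a half circle. The odd part of such a function is therefore an element $\phi\in\mathcal F_1$ plus a step function with at most $2m$ jumps.

The function $p=y_{\rm odd}-\phi$ lies in the three-dimensional space spanned by $y_{\rm odd}$ and $\mathcal F_1$. On this space $\|p'\|_\infty$ is a norm. Since $y_{\rm odd}\notin\mathcal F_1$, we have, uniformly in $\phi$,

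$$\|p'\|_\infty\ge c_0,\qquad\|p''\|_\infty\le C\|p'\|_\infty.$$

Hence $|p'|\ge c_0/2$ on an arc whose length is bounded below. The jumps cut this arc into at most $2m+1$ intervals, of lengths $d_j$. On each interval, the squared $L^2$ distance from $p$ to a constant is at least $d_j^3/C$. By convexity, $\sum_jd_j^3\ge m^{-2}/C$. □

### D.3 Laziness

*Proof of Theorem 4.* By (21), $\int_0^{t_*}\|r_s\|_*\,ds\le\ell$. The differential inequality in the proof of Lemma 7 then bounds the motion of every neuron by $\ell\epsilon$.

Apply Lemma 9 with $M=2m^{1-\delta/2}$, so that $\omega\le2\Lambda^{-5}$. We have $\|\phi'\|_{*,M}\le C/(1+l)$. For $k\ge1$, the $k$-th Fourier coefficient of a function is bounded by its largest increment over distance $\pi/k$. For $k=0$ it is bounded by the sup norm. Therefore

$$|\langle\phi,E_t\phi'\rangle|\lesssim\frac{\Lambda^{-5}}{(1+k)(1+l)}.$$

By (4) and the choice of $\eta$, this is at most $\Lambda^{-4}\sqrt{\lambda_k\lambda_l}=m^{-\delta/5}\sqrt{\lambda_k\lambda_l}$. □
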